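# High Probability Learners imply Replicable Learners, for Classical and Quantum Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that confidence can be exchanged for replicability in general statistical tasks, on classical or quantum data. If answers from a finite set $\mathcal Y$ can be checked using $m$ samples with error $\exp(-C\rho^{-2}\log^2|\mathcal Y|)$, then a valid answer can be found $\rho$-replicably using $O(m+\rho^{-2}\log^2|\mathcal Y|)$ samples. The exponent is optimal, and nothing depends on the domain size. With one more logarithmic factor in the exponent, the same holds starting from any learner that tolerates slight noise. On quantum data the conversion applies to arbitrary collective measurements, and the resulting algorithm is also gentle: it returns its samples almost undisturbed. For every distribution testing problem, we deduce that $\alpha$-gentleness has the same sample cost as failure probability $\exp(-\widetilde\Theta(\alpha^{-2}))$, up to a constant factor and an additive $O(\alpha^{-2})$.

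## 1 Introduction

In a statistical task, an algorithm receives independent samples from an unknown source and must return an answer that is valid for that source. We allow the source to be a quantum state. A probability distribution is the special case of a diagonal state.

**Definition 1.1** (Statistical task)**.** *A task consists of a set $\mathcal S$ of promised states on $\mathbb C^D$, a finite set $\mathcal Y$ of at least two answers, and valid answers $V(\sigma)\subseteq\mathcal Y$ for each $\sigma\in\mathcal S$. An $m$-sample algorithm is a measurement on $m$ registers. It has error $\delta$ if, for every $\sigma\in\mathcal S$, its output on $\sigma^{\otimes m}$ lies in $V(\sigma)$ with probability at least $1-\delta$.*

A task is *classical* if its promised states are diagonal. It is a *testing problem* if $\mathcal Y=\{0,1\}$ and every promised state has exactly one valid answer.

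A small error does not make two runs agree. There may be many valid answers, and outside the promise there is no guarantee at all. Replicability asks for agreement on every source.

**Definition 1.2** ($\rho$-replicability [15])**.** *An $N$-sample algorithm with a random seed $r$ is $\rho$-replicable if, for every state $\sigma$, two runs with the same seed on separate copies of $\sigma^{\otimes N}$ agree with probability at least $1-\rho$. The randomness of measurement outcomes is not shared.*

The generic route to replicability repeats an algorithm on separate blocks of data, which multiplies the sample size by at least $\rho^{-2}$ [15, 14, 1]. Tailored testers do better [18, 10, 1]. Diakonikolas, Gao, Kane, Liu and Ye [9] observed that their rates coincide with the high probability rates under the substitution $\log(1/\delta)=\rho^{-2}$. They proved that a *strongly* replicable distribution tester yields a high probability tester, and asked under what assumptions a reverse conversion exists. We pose the reverse question in its general form:

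*Does high confidence yield replicability for every statistical task and every kind of data?*

Two obstacles arise beyond distribution testing. A learner may spread its output over exponentially many valid answers. Quantum samples also cannot be read repeatedly, since tests on overlapping subsamples do not commute. We overcome both, and find that the general substitution is
$$\log(1/\delta)=\rho^{-2}\log^2|\mathcal Y|.$$

### 1.1 Our Contributions

Our algorithms satisfy the following stronger guarantee. Write $\mathcal A_r(\omega)$ for the joint state of the output and the sample registers after a run on $\omega$ with seed $r$.

**Definition 1.3** (Gentle $\rho$-replicability)**.** *An algorithm is gently $\rho$-replicable if for every product state $\omega=\sigma_1\otimes\dots\otimes\sigma_N$ there are outputs $y_r$, depending only on $\omega$ and $r$, with*
$$\mathbb E_r\, d_{\rm tr}\big(\mathcal A_r(\omega),\ |y_r\rangle\langle y_r|\otimes\omega\big)\le\rho/2 .$$

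This implies $\rho$-replicability. It also says that on average the samples survive the measurement.

**Definition 1.4** (Verifier)**.** *An $(m,\delta)$-verifier is a family of tests $(M_y)_{y\in\mathcal Y}$, each on $m$ samples, such that for every $\sigma\in\mathcal S$:*

1. ***Completeness:*** *some $M_y$ accepts $\sigma^{\otimes m}$ with probability at least $1-\delta$.*
2. ***Soundness:*** *every $M_y$ with $y\notin V(\sigma)$ accepts $\sigma^{\otimes m}$ with probability at most $\delta$.*

The tests need not be jointly measurable. Every tester is a verifier, and so is every algorithm for a task with unique valid answers. Below, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

**Theorem 1.5.** *Let $\rho,\gamma\in(0,1]$ and $k=C\log^2|\mathcal Y|/(\gamma\rho^2)$. Every task with an $(m,e^{-k})$-verifier has a gently $\rho$-replicable algorithm with error $\rho$ that uses at most $(1+\gamma)m+k$ samples. If the task is classical, so is the algorithm.*

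A verifier can be extracted from a learner. Say that a learner has *error $\delta$ at noise level $\lambda$* if, for every $\sigma\in\mathcal S$, it returns an element of $V(\sigma)$ with probability at least $1-\delta$ when given samples of $(1-\lambda)\sigma+\lambda I/D$. For example, suppose that all states, or all distributions, are promised and that validity means loss at most $\varepsilon$. If the loss is $1$-Lipschitz in trace distance, any learner for accuracy $\varepsilon-\lambda$ qualifies.

**Theorem 1.6.** *Let $\rho,\lambda\in(0,1]$ and $k=C\rho^{-2}\log^2|\mathcal Y|$. Suppose a task has an $m$-sample learner with error $(\lambda/(2Dm))^{k}$ at noise level $\lambda$. Then it has a gently $\rho$-replicable algorithm with error $\rho$ that uses at most $32m+k$ samples.*

Without noise tolerance the conclusion fails even for a zero-error learner (Section A). The exponent in Theorem 1.5 is optimal jointly in $\rho$ and $|\mathcal Y|$. Indeed, taking $\varepsilon$ small in the next statement rules out any exponent $o(\rho^{-2}\log^2|\mathcal Y|)$.

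**Proposition 1.7.** *For every integer $s\ge C$ and all $\varepsilon,\rho\in(0,c)$, there is a classical task with $|\mathcal Y|=2^s$ that has an $(O(k/\varepsilon^2),e^{-k})$-verifier for every $k\ge1$, but for which every $\rho$-replicable algorithm with error $1/3$ needs $\Omega(s^2/(\varepsilon^2\rho^2))$ samples.*

Table 1 illustrates Theorem 1.5. The tasks are specified in Section D.

**Table 1:** Verifier sizes at error $e^{-k}$ and the resulting sample bounds, where $\ell=\rho^{-1}\log|\mathcal Y|$.

| Task | Verifier | Gently replicable algorithm |
|---|---|---|
| Agnostic learning of a finite class | $O((k+\log\lvert\mathcal Y\rvert)/\varepsilon^2)$ | $O(\ell^2/\varepsilon^2)$ |
| Finding a uniform marginal on $[n]$ | $O((\sqrt{nk}+k)/\varepsilon^2)$ [11] | $O((\sqrt n\,\ell+\ell^2)/\varepsilon^2)$ |
| Quantum threshold search | $O(k/\varepsilon^2)$ | $O(\ell^2/\varepsilon^2)$ |
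| Quantum hypothesis selection | $O((k+\log\lvert\mathcal Y\rvert)/\varepsilon^2)$ [3] | $O(\ell^2/\varepsilon^2)$ |

For testers we also obtain a quantum form of strong replicability, which assumes no independence among the samples.

**Theorem 1.8.** *Let $\rho,\gamma\in(0,1]$ and $k=C/(\gamma\rho^2)$. Any $m$-sample tester with error $e^{-k}$ yields a gently $\rho$-replicable tester with error $e^{-1/\rho^2}$ on $N\le(1+\gamma)m+k$ samples. Moreover, split any state of $2N$ registers, however entangled, into two uniformly random halves. With a shared seed, the outputs on the two halves agree with probability at least $1-\rho$.*

An additive $\Omega(\rho^{-2})$ is necessary by [9, Proposition 1.6].

Following Aaronson and Rothblum [2], a measurement is *$\alpha$-gentle* if, for every product input and every possible outcome, the post-measurement state is within trace distance $\alpha$ of the input. For a testing problem, let $G(\alpha)$ be the least sample size of an $\alpha$-gentle tester with error $1/3$. Let $H(\delta)$ be the least sample size of any tester with error $\delta$.

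**Corollary 1.9.** *Let $\alpha\in(0,c)$. Every testing problem satisfies*
$$G(\alpha)\le 2H\big(e^{-C/\alpha^2}\big)+C/\alpha^2 .$$
*For $\varepsilon$-testing any nontrivial property of distributions, also*
$$G(\alpha)\ge\frac12\,H\left(\exp\left(-\frac{c\,\alpha^{-2}}{\log(1/\alpha)\log G(\alpha)}\right)\right).$$

The second inequality uses the main theorem of [9].

### 1.2 Related Work

**Replicability.** Random thresholds go back to [15], and [1] shows that they are canonical for testers. Known general transformations start from a private algorithm [7], an already replicable one [14, 4], or a statistic with controlled variance [1]. For finite classes, [7, Theorem 5.13] gives the first row of Table 1 up to factors polylogarithmic in $1/\rho$. Proposition 1.7 adapts the isoperimetric approach of Hopkins et al. [14], which already gives nearly this bound for hypothesis selection (see [1, Table 1]).

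**Gentle Measurement.** Aaronson and Rothblum [2] make a tester gentle by adding Laplace noise to a count over independent blocks, at a multiplicative cost of order $\alpha^{-2}$. Our bound is never worse than this, since majority vote gives $H(e^{-k})=O(kH(1/3))$. It is smaller whenever majority vote is suboptimal. Measurements that are gentle on each copy separately are studied in [8]. Our scan with geometric thresholds follows the threshold search of Bădescu and O'Donnell [3], where the statistic is a binomial count. Our task is to replace that count for an arbitrary collective test.

**Techniques.** Approximating the projector onto a product state by a low-degree polynomial is an established method. It underlies local reversibility [16] and recent quantum blowing-up arguments [5, 12], and is related to quantum blurring [13]. Substituting a power into a Chebyshev polynomial to control the coefficients is familiar from weight-degree tradeoffs [20]. Stabilizing a black box by evaluating it on subsets of the data appears in differential privacy [17]. The new ingredient is the family of operators in (2), together with the dimension-free Lemma 4.2.

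**Outline.** Section 2 fixes notation and Section 3 relates the notions of stability. Section 4 proves Theorem 1.5. Section A proves Theorem 1.6, Section B proves Theorem 1.8 and Corollary 1.9, and Section C proves Proposition 1.7.

## 2 Preliminaries

Logarithms are natural, and $\binom Tn$ is the family of $n$-element subsets of $T$. A *test* is an operator $0\preceq M\preceq I$, which accepts $\omega$ with probability $\operatorname{tr}(M\omega)$. We write $M_S$ for $M$ applied to the registers in $S$, and $\mathbf 1[W\ge\theta]$ for a spectral projector of $W$.

Trace distance is $d_{\rm tr}(\omega,\omega')=\frac12\|\omega-\omega'\|_1$. It cannot increase under quantum operations, and for pure states it is at most the Euclidean distance between the vectors. On positive definite operators, inversion is operator convex and reverses order.

**Fact 1.** *The Chebyshev polynomial $\mathsf T_d$ satisfies $|\mathsf T_d|\le1$ on $[0,1]$ and $\mathsf T_d(1+\beta)\ge1+d^2\beta$ for $\beta\ge0$. The absolute values of its coefficients sum to at most $3^d$.*

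A classical $N$-sample algorithm is *strongly $\rho$-replicable* [9] if, for every pool of $2N$ points, its outputs on two independent uniformly random $N$-subsets differ with probability less than $\rho$. The seed is shared.

**Fact 2** ([9, Theorem 1.4])**.** *If a property of distributions has a strongly $\rho$-replicable $\varepsilon$-tester with $N$ samples and error $1/3$, then it has an $\varepsilon$-tester with $2N$ samples and error $\exp(-\Omega(\rho^{-2}/(\log(1/\rho)\log N)))$.*

**Fact 3** (Borell [6]; see [19] for the functional form)**.** *Let $\xi,\xi'$ be standard Gaussian vectors with correlation $\tau\in[0,1]$, and let $g,g'$ be standard Gaussian scalars with the same correlation. If $f$ takes values in $[0,1]$ and $\mathbb Ef(\xi)=\Pr[g\ge u]$, then $\mathbb E[f(\xi)f(\xi')]\le\Pr[g\ge u,\ g'\ge u]$.*

## 3 Gentle Replicability and Strong Replicability

We will prove gentle replicability by predicting the outcome of every measurement that the algorithm makes.

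**Lemma 3.1.** *Suppose an algorithm adaptively performs two-outcome projective measurements. Fix a complete transcript, with outcome projectors $K_1,\dots,K_n$ and output $y$. On any input $\omega$, the final joint state of the output and the registers is within trace distance*
$$\sqrt2\sum_{i=1}^n\sqrt{\operatorname{tr}((I-K_i)\omega)}$$
*of $|y\rangle\langle y|\otimes\omega$.*

*Proof.* Let $\Psi$ purify $\omega$, and record the outcomes coherently, so that every step is an isometry. Let $\Psi_i$ be $\Psi$ together with a record of the first $i$ outcomes of the fixed transcript. Step $i$ maps $\Psi_{i-1}$ to a vector at distance $\sqrt2\|(I-K_i)\Psi\|$ from $\Psi_i$. Later steps preserve distances, so the triangle inequality bounds the final distance by the sum. Now read the output from the record and discard the auxiliary systems. □

Stability under all product distributions implies strong replicability.

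**Lemma 3.2.** *Consider a classical algorithm that ignores the order of its $N$ samples. Suppose that, under every product distribution, two independent runs with a shared seed disagree with probability at most $\rho$. Then two independent uniform halves of any pool disagree with probability at most $2\rho$.*

*Proof.* Match the $2N$ positions of the pool uniformly at random. Form $S$, and independently $S'$, by choosing a uniform position from each pair. Given the matching, these are two draws from one product distribution, so the outputs differ with probability at most $\rho$.

In this experiment $|S\setminus S'|=i$ has probability $\binom Ni2^{-N}$. For independent uniform halves it has probability $\binom Ni^2/\binom{2N}N$. In both cases $(S,S')$ is uniform given $i$. The second probability is at most twice the first, because $\binom Ni\le2^N/\sqrt N$ and $\binom{2N}N\ge4^N/(2\sqrt N)$. □

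## 4 Proof of the Main Theorem

We turn one test into a *ladder* of increasingly permissive projectors. On any product state, all but a few rungs will have a nearly certain outcome.

Fix a test $M$ on $m$ registers, an integer $L\ge1$ and $\gamma\in(0,1]$. Averaging $M$ over permutations of the registers does not change $\operatorname{tr}(M\sigma^{\otimes m})$, so assume that $M$ is symmetric. Set
$$\delta=e^{-90L^2/\gamma},\qquad d=\lceil6L/\gamma\rceil,\qquad b=\lceil\gamma m/(Ld)\rceil,\qquad t=db,\qquad N=m+Lt.$$
Since $\gamma m\le Lt\le\gamma m+Ld$ and $d\le7L/\gamma$,
$$N\le(1+\gamma)m+7L^2/\gamma\qquad\text{and}\qquad N\le2Lt/\gamma\le d^2b/3.\tag{1}$$
For $0\le j\le L$, let $n_j=N-jt$ and $\theta_j=\delta^{-(2-j/L)/3}$. For $T\subseteq[N]$ with $|T|\ge m$, define
$$Q_T=\delta I+\mathop{\mathbb E}_{S\in\binom Tm}(I-M_S),\qquad W_j=\mathop{\mathbb E}_{T\in\binom{[N]}{n_j}}Q_T^{-1},\qquad P_j=\mathbf 1[W_j\ge\theta_j].\tag{2}$$

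Classically, $Q_T$ is tiny when almost every subsample of $T$ is accepted. Then $W_j$ is large as soon as a small fraction of the sets $T$ have this property. The projectors $P_0,\dots,P_L$ form the ladder of $M$. They are symmetric, and they are diagonal if $M$ is. In general they do not commute.

> **Algorithm 1** REPLICABLESEARCH
>
> **Input:** $N$ samples and a verifier $(M_y)_{y\in\mathcal Y}$.
> **Parameters:** $\gamma$, $\kappa=\rho/70$ and $L=\lceil3\kappa^{-1}\log|\mathcal Y|\rceil$.
> **Output:** An element of $\mathcal Y$, or $\bot$.
>
> 1. For each $y$, let $P_{y,0},\dots,P_{y,L}$ be the ladder of $M_y$.
> 2. Using the seed, draw independent $j_y\in\{0,\dots,L-1\}$ with law $\mu(j)\propto(1+\kappa)^{-j}$.
> 3. Go through $\mathcal Y$ in a fixed order, measuring $P_{y,j_y}$ on the same $N$ registers. Stop and **return** $y$ at the first acceptance.
> 4. If nothing accepts, **return** $\bot$.

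The analysis rests on the following proposition. Its second part says that a rung with an uncertain outcome forces progress on the next rung, whether or not the promise holds.

**Proposition 4.1.** *The ladder of any test $M$ has the following properties.*

1. *If $M$ rejects $\sigma^{\otimes m}$ with probability at most $\delta$, then every $P_j$ rejects $\sigma^{\otimes N}$ with probability at most $2\delta^{1/3}$. The same holds with "accepts" in place of "rejects".*
2. *Let $\omega$ be any product state, and define $\varphi_j\in[0,\pi/2]$ by $\sin^2\varphi_j=\operatorname{tr}(P_j\omega)$. For $0\le j<L$,*
$$\min(\sin\varphi_j,\cos\varphi_j)\le2(\varphi_{j+1}-\varphi_j)+10e^{-L}.\tag{3}$$

*Proof of Proposition 4.1.* Operator convexity gives $W_j\succeq(\mathbb E_TQ_T)^{-1}=Q_{[N]}^{-1}$. Therefore
$$I-P_j\preceq\theta_jW_j^{-1}\preceq\delta^{-2/3}Q_{[N]}.$$
If $M$ rejects with probability at most $\delta$, then $Q_{[N]}$ has expectation at most $2\delta$, as required.

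For the other case, convexity gives $(\delta+1-x)^{-1}\le1+x/\delta$ on $[0,1]$. Hence
$$P_j\preceq W_j/\theta_j\preceq\delta^{1/3}\Big(I+\delta^{-1}\mathop{\mathbb E}_{S\in\binom{[N]}m}M_S\Big).$$
This proves part 1.

For part 2, adjoin an arbitrary auxiliary system. Call an operator *$B$-local* if it acts as the identity on the sample registers outside $B\subseteq[N]$. It may act in any way on the auxiliary system. We first show that a random local operator can hardly move a vector accepted by one rung to a vector rejected by the next.

**Lemma 4.2.** *Let $B\subseteq[N]$ be a random set of size at most $t$ whose law is invariant under permutations of $[N]$. For each $B$, let $O_B$ be $B$-local with $\|O_B\|\le1$. Then, for $0\le j<L$,*
$$\big\|(I-P_{j+1})\,\mathbb E[O_B]\,P_j\big\|\le\sqrt{\theta_{j+1}/\theta_j}=e^{-15L/\gamma}.$$

*Proof of Lemma 4.2.* Take unit vectors $v\in\operatorname{ran}P_j$ and $w\in\ker P_{j+1}$. Let $T$ be uniform in $\binom{[N]}{n_j}$ and independent of $B$. Put $v_T=Q_T^{-1}W_j^{-1}v$. Then
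$$\mathbb E\,v_T=v,\qquad\mathbb E\langle v_T,Q_Tv_T\rangle=\langle v,W_j^{-1}v\rangle\le1/\theta_j.$$

Since $|T\setminus B|\ge n_{j+1}$, we can draw $U$ uniformly from $\binom{T\setminus B}{n_{j+1}}$. By permutation invariance, the law of $U$ given $T$ alone is uniform on $\binom T{n_{j+1}}$. Consequently
$$\mathbb E[Q_U\mid T]=Q_T,\qquad\mathbb E\,Q_U^{-1}=W_{j+1}.$$
The sets $U$ and $B$ are disjoint, so $Q_U$ commutes with $O_B$. By Cauchy–Schwarz,
$$\begin{aligned}
|\langle w,\mathbb E[O_B]v\rangle|&=\big|\mathbb E\langle Q_U^{-1/2}w,\ O_BQ_U^{1/2}v_T\rangle\big|\\
&\le\sqrt{\langle w,W_{j+1}w\rangle\cdot\mathbb E\langle v_T,Q_Tv_T\rangle}\ \le\ \sqrt{\theta_{j+1}/\theta_j}.\qquad\square
\end{aligned}$$

Next we approximate a global projector by a combination of such operators.

**Lemma 4.3.** *Let $\Pi_1,\dots,\Pi_N$ be commuting projectors, where $\Pi_i$ is $\{i\}$-local, and let $\Pi=\prod_i\Pi_i$. There is an operator $Z$ such that*
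$$Z\Pi=\Pi Z=\Pi,\qquad\|Z-\Pi\|\le\tfrac14,\qquad\|(I-P_{j+1})ZP_j\|\le e^{-L}\quad(0\le j<L).$$

*Proof of Lemma 4.3.* Put $\beta=b/N\le1$ and define
$$\Gamma=\Big(\frac1N\sum_i\Pi_i\Big)^b,\qquad h(x)=\frac{\mathsf T_d((1+\beta)x)}{\mathsf T_d(1+\beta)},\qquad Z=h(\Gamma).$$
On the range of $\Pi$ we have $\Gamma=I$, and $h(1)=1$. On its orthogonal complement, the eigenvalues of $\Gamma$ lie between $0$ and $(1-1/N)^b\le1/(1+\beta)$. There Fact 1 and (1) give $|h|\le1/(1+d^2\beta)\le1/4$. This proves the first two assertions.

For $0\le a\le d$, let $B$ be the set of values in $ab\le t$ independent uniform draws from $[N]$. Then $\Gamma^a=\mathbb E\prod_{i\in B}\Pi_i$, so Lemma 4.2 applies to $\Gamma^a$. The absolute values of the coefficients of $h$ sum to at most $6^d\le e^{14L/\gamma}$. The last norm in the statement is therefore at most $e^{-L/\gamma}\le e^{-L}$. □

We return to part 2 and write $\eta=e^{-L}$. Purify each factor of $\omega$ to obtain $\Psi=\psi_1\otimes\dots\otimes\psi_N$. Apply Lemma 4.3 with $\Pi_i=|\psi_i\rangle\langle\psi_i|$, so that $\Pi=|\Psi\rangle\langle\Psi|$. Abbreviate $\varphi=\varphi_j$ and $\varphi'=\varphi_{j+1}$, and let
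$$v=P_j\Psi,\qquad w=(I-P_{j+1})\Psi,\qquad X=\sin\varphi\cos\varphi',\qquad Y=\cos\varphi\sin\varphi'.$$

We have $\|v\|\|w\|=X$ and $\langle w,\Pi v\rangle=X^2$. The components of $v$ and $w$ orthogonal to $\Psi$ have norms $\sin\varphi\cos\varphi$ and $\sin\varphi'\cos\varphi'$, whose product is $XY$. Since $Z-\Pi$ acts only on these components,
$$X^2\le|\langle w,Zv\rangle|+|\langle w,(Z-\Pi)v\rangle|\le\eta X+XY/4.$$
Thus $X\le\eta+Y/4$, which also holds when $X=0$.

Let $\Delta=\varphi'-\varphi$, so that $Y-X=\sin\Delta$. The last inequality becomes $3X\le\sin\Delta+4\eta$. As $\sin\varphi'+\cos\varphi'\ge1$,
$$\min(\sin\varphi,\cos\varphi)\le X+Y=2X+\sin\Delta\le\tfrac53\sin\Delta+\tfrac83\eta.$$

Finally, $\sin\Delta\le\Delta+3\eta$. This is clear for $\Delta\ge0$. For $\Delta<0$, the bound $X\ge0$ gives $|\sin\Delta|\le4\eta$, and so $|\Delta|-|\sin\Delta|\le(\pi/2-1)4\eta\le3\eta$. The minimum is therefore at most $\frac53\Delta+8\eta$. This upper bound is nonnegative, and multiplying it by $6/5$ gives (3). □

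*Proof of Theorem 1.5.* We analyze Algorithm 1. For large $C$ we have $k\ge90L^2/\gamma$. So the verifier has error at most $\delta$, and (1) gives the sample bound.

Fix a product state $\omega$, and let $\varphi_{y,j}$ be the angles for the ladder of $M_y$. Call $y$ *live* if $\varphi_{y,j_y}\ge\pi/4$. Let $y_r$ be the first live answer, or $\bot$ if there is none. This depends only on $\omega$ and the seed. Put
$$e_y=\min(\sin\varphi_{y,j_y},\cos\varphi_{y,j_y}),\qquad p_y=\Pr_r[y\text{ is live}].$$
Apply Lemma 3.1 to the transcript in which every answer before $y_r$ is rejected and $y_r$, if it is not $\bot$, is accepted. The $j_y$ are independent, so
$$\mathbb E_r\,d_{\rm tr}\big(\mathcal A_r(\omega),|y_r\rangle\langle y_r|\otimes\omega\big)\le\sqrt2\sum_y\Big(\prod_{y'<y}(1-p_{y'})\Big)\mathbb E\,e_y.\tag{4}$$

We bound $\mathbb Ee_y$ in terms of $p_y$. Since $\mu(j-1)-\mu(j)=\kappa\mu(j)$, summation by parts gives
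$$\sum_{j<L}\mu(j)(\varphi_{y,j+1}-\varphi_{y,j})\le\frac\pi2\mu(L-1)+\kappa\,\mathbb E\varphi_{y,j_y}.$$
The angle $\varphi_{y,j_y}$ is at most $\pi/2$ when $y$ is live, and at most $\frac\pi2e_y$ otherwise. Averaging (3) therefore yields
$$\mathbb Ee_y\le\pi\mu(L-1)+\pi\kappa(p_y+\mathbb Ee_y)+10e^{-L}.$$

Our choice of $L$ gives $(1+\kappa)^L\ge|\mathcal Y|^2\ge|\mathcal Y|+1$. Hence
$$\mu(L-1)=\frac{\kappa}{(1+\kappa)^L-1}\le\frac\kappa{|\mathcal Y|}.$$
It also gives $|\mathcal Y|e^{-L}\le2^{-2/\kappa}\le\kappa/2$. As $\pi\kappa\le1/2$, rearranging shows that
$$\mathbb Ee_y\le2\pi\kappa\,p_y+(2\pi+10)\kappa/|\mathcal Y|.$$
The sum $\sum_yp_y\prod_{y'<y}(1-p_{y'})$ is the probability that some answer is live, so it is at most one. Thus (4) is at most $\sqrt2(4\pi+10)\kappa\le\rho/2$, which proves gentle replicability.

Now let $\omega=\sigma^{\otimes N}$ with $\sigma\in\mathcal S$. Since $2\delta^{1/3}<1/2$, part 1 of Proposition 4.1 shows that, for every seed, some answer is live and no invalid answer is live. So $y_r$ is always valid, and the output equals $y_r$ with probability at least $1-\rho/2$.

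For a classical task, first replace every $M_y$ by its diagonal part. All operators in (2) are then diagonal. □

In the classical case, Lemma 3.2 shows that the algorithm is also strongly $3\rho$-replicable. A union bound improves its error to $2|\mathcal Y|\delta^{1/3}$, so it remains a high probability algorithm.

**Conclusion.** Verification with error $\exp(-C\rho^{-2}\log^2|\mathcal Y|)$ suffices for replicability and gentleness in every task, and this exponent cannot be improved in general. The conversion is statistical: we give no efficient implementation of (2). We do not know whether the dependence on $D$ in Theorem 1.6 is necessary. We also leave open whether agreement on all entangled pools, as in Theorem 1.8, implies high probability testing for every quantum property.

# Supplementary Material

## A From Learners to Verifiers

A learner's most likely answer may have probability only $1/|\mathcal Y|$. We raise its acceptance probability to nearly one using only a constant factor more samples. Theorem 1.6 follows from the next lemma and Theorem 1.5 with $\gamma=1$.

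**Lemma A.1.** *Let $k\ge\max(1,\log|\mathcal Y|)$. An $m$-sample learner with error $\delta\le(\lambda/(2Dm))^{62k}$ at noise level $\lambda$ yields a $(16m,e^{-k})$-verifier.*

*Proof.* Let $(M_y)_y$ be the measurement that applies the noise to each register and then runs the learner. Set
$$n=16m,\qquad K=\lceil3k\rceil+1,\qquad\Lambda=(n+1)D/\sqrt\lambda,\qquad\theta=(2\Lambda)^{-2K}.$$
Let $F_y$ be the average of $(M_y)_S$ over $S\in\binom{[n]}m$. The test for $y$ is $\mathbf 1[F_y\ge\theta]$.

**Soundness.** By Markov's inequality, an invalid answer is accepted with probability at most $\delta/\theta$. With $x=2Dm/\lambda\ge2$, we have $2\Lambda\le x^6$ and $K\le5k$. So $\delta/\theta\le x^{-2k}\le e^{-k}$.

**Completeness.** Fix $\sigma\in\mathcal S$. Choose $y$ with $a=\operatorname{tr}(M_y\sigma^{\otimes m})\ge1/|\mathcal Y|$, and drop the subscript $y$. Let $\Psi=\psi^{\otimes n}$ purify $\sigma^{\otimes n}$, and let $\Pi_i$ project the $i$-th factor onto $\psi$. Define
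$$R_B=\prod_{i\in B}(I-\Pi_i),\qquad E_A=R_A\prod_{i\notin A}\Pi_i,\qquad Z=\sum_{|B|\le K}(-1)^{|B|}R_B.$$

The $E_A$ are mutually orthogonal projectors that sum to $I$. On the range of $E_A$, the operator $Z$ is the scalar $\sum_{i\le K}(-1)^i\binom{|A|}i$. This is $1$ for $A=\emptyset$, is $0$ for $1\le|A|\le K$, and always has absolute value at most $2^{|A|}$.

We have $E_\emptyset F\Psi=a\Psi$, and $E_AM_S\Psi=0$ unless $A\subseteq S$. By Cauchy–Schwarz,
$$\|E_AF\Psi\|^2\le\Pr[A\subseteq S]\ \mathbb E_S\|E_AM_S\Psi\|^2\le16^{-|A|}\,\mathbb E_S\|E_AM_S\Psi\|^2.$$
Multiply by $4^{|A|}$ and sum over $|A|>K$. Since $\|M_S\Psi\|\le1$, this gives
$$\|ZF\Psi-a\Psi\|\le2^{-K}.\tag{5}$$

Next, fix $S$ and $B$ with $|B|\le K$, and let $q=|B\cap S|$. Let $M'$ be the normalized partial trace of $M_S$ over $B\cap S$, tensored with the identity on those registers. It is the average of the conjugates of $M_S$ by the $D^{2q}$ generalized Pauli operators there, so $M_S\preceq D^{2q}M'$. The noise replaces all $q$ registers with probability $\lambda^q$, so $\lambda^qM'\preceq M_S$. As $M'$ commutes with the projector $R_B$,
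$$R_BM_SR_B\preceq D^{2q}M'\preceq(D^2/\lambda)^KM_S.$$

Put $w=\mathbf 1[F<\theta]\Psi$. Then $\|w\|^2=\langle w,\Psi\rangle$ is the rejection probability, and
$$|\langle w,R_BF\Psi\rangle|\le\mathbb E_S\|M_S^{1/2}R_Bw\|\le(D^2/\lambda)^{K/2}\sqrt{\langle w,Fw\rangle}\le(D^2/\lambda)^{K/2}\sqrt\theta\,\|w\|.$$
There are at most $(n+1)^K$ sets $B$, so $|\langle w,ZF\Psi\rangle|\le2^{-K}\|w\|$. Together with (5), this gives $a\|w\|^2\le2^{1-K}\|w\|$. Hence $\|w\|^2\le|\mathcal Y|^24^{1-K}\le e^{-k}$. □

**Noise tolerance cannot be omitted.** Consider the task of naming a point in the support of a distribution on $[n^2]$. One sample solves it with zero error. Let the distribution be uniform on a random $n$-element set, and run any $N$-sample algorithm twice. The first output lies in the second sample with probability at most $N/n$. The second run names a valid point outside its own sample with probability at most $1/n$. So a $\rho$-replicable algorithm with error $\rho$ satisfies $1-2\rho\le(N+1)/n$. For $\rho=1/4$ it needs $\Omega(\sqrt{|\mathcal Y|})$ samples.

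## B Strongly Replicable and Gentle Testers

*Proof of Theorem 1.8.* Build the ladder of the given tester with $L=\lceil22/\rho\rceil$. The new tester uses its seed to draw $j$ uniformly from $\{0,\dots,L-1\}$, and measures $P_j$. Its sample size is bounded by (1), and its error is at most $2\delta^{1/3}\le e^{-1/\rho^2}$.

Apply Lemma 3.1 to the more likely outcome and average (3) over $j$. The expected trace distance in Definition 1.3 is at most $\sqrt2(\pi/L+10e^{-L})\le10/L\le\rho/2$.

Now take an arbitrary state of $2N$ registers, with purification $\Omega$. A uniform split is obtained by matching the registers uniformly and tossing a fair coin for each pair. Fix the matching. Regard the first member of each pair as a sample register, and everything else as auxiliary. Adjoin coin qubits and set
$$\Psi=2^{-N/2}\sum_{x\in\{0,1\}^N}|x\rangle\otimes\mathrm{SWAP}^x\,\Omega,$$
where $\mathrm{SWAP}^x$ exchanges pair $i$ whenever $x_i=1$. Let $J_i$ flip coin $i$ and exchange pair $i$. These are commuting Hermitian involutions that fix $\Psi$. Apply Lemma 4.3 with $\Pi_i=(I+J_i)/2$, and write
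$$A_j=\Pi P_j\Pi,\qquad a_j=\langle\Psi,A_j\Psi\rangle,\qquad v_j=\langle\Psi,A_j(I-A_j)\Psi\rangle.$$

With $J=\prod_iJ_i$, the test on the other half is $JP_jJ$, which commutes with $P_j$. The disagreement probability is therefore
$$\|(P_j-JP_jJ)\Psi\|^2=\|(I-J)P_j\Psi\|^2\le4\|(I-\Pi)P_j\Psi\|^2=4v_j.$$

To bound $v_j$, let $u=(2I-A_j)\Psi$. It lies in the range of $\Pi$ and has norm at most $2$. We have $ZP_ju=A_ju+z$, where $z=(Z-\Pi)(I-\Pi)P_ju$ is orthogonal to that range, and
$$\|z\|^2\le\tfrac1{16}\langle u,A_j(I-A_j)u\rangle\le v_j/4.$$
Since $\Psi-A_ju=(I-A_j)^2\Psi$ and $(I-A_j)^4\preceq(I-A_j)^2$,
$$\|\Psi-ZP_ju\|^2\le\langle\Psi,(I-A_j)^2\Psi\rangle+v_j/4=1-a_j-\tfrac34v_j.$$
Lemma 4.3 gives $\|(I-P_{j+1})\Psi\|\le\|\Psi-ZP_ju\|+2e^{-L}$. Squaring,
$$\tfrac34v_j\le a_{j+1}-a_j+8e^{-L}.$$
The right side sums over $j<L$ to at most $1+8Le^{-L}<4$. So the average of $4v_j$ is at most $22/L\le\rho$. □

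*Proof of Corollary 1.9.* For the upper bound, apply Theorem 1.8 with $\gamma=1$ and $\rho=\alpha/3$. Discard the seed and flip the output with probability $1/4$. The error is below $1/3$, and each outcome $y$ has probability $p_y\ge1/4$.

On a product input $\omega$, the joint final state is within trace distance $\rho/2$ of $\nu\otimes\omega$, for some distribution $\nu$ on $\{0,1\}$. Let $\omega_y$ be the state given outcome $y$. Then $\|p_y\omega_y-\nu_y\omega\|_1\le\rho$ and $|p_y-\nu_y|\le\rho/2$. It follows that $d_{\rm tr}(\omega_y,\omega)\le3\rho=\alpha$.

For the lower bound, take an $\alpha$-gentle tester with $N=G(\alpha)$ samples. Let $f(x)$ be its acceptance probability on the basis state $|x\rangle$. Fix a product distribution $\nu$ with $\mathbb E_\nu f>0$, and let $\nu'$ be its posterior given acceptance.

Consider the state left after acceptance on input $\nu$. Gentleness on each $|x\rangle$ puts this state within $\alpha$ of $\nu'$. Gentleness on $\nu$ puts it within $\alpha$ of $\nu$. Hence
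$$\mathbb E_\nu|f-\mathbb E_\nu f|=2\,\mathbb E_\nu f\cdot d_{\rm tr}(\nu,\nu')\le4\alpha.$$
So $\mathbb E|f(x)-f(x')|\le8\alpha$ for independent $x,x'\sim\nu$. This also holds when $\mathbb E_\nu f=0$.

Average $f$ over permutations of its arguments. This preserves correctness, and by convexity it preserves the last bound for all product distributions. The classical tester that compares this average with a shared uniform threshold is strongly $17\alpha$-replicable by Lemma 3.2. Fact 2 completes the proof. □

## C Optimality of the Conversion

In *threshold search* we are given single-sample tests $(E_y)_{y\in\mathcal Y}$, and are promised that one accepts with probability at least $\frac12+2\varepsilon$. An answer $y$ is valid if $E_y$ accepts with probability at least $\frac12+\varepsilon$. Hoeffding's inequality gives an $(O(k/\varepsilon^2),e^{-k})$-verifier.

*Proof of Proposition 1.7.* Let $\mathcal Y=\{\pm1\}^s$. Given $z\in\mathbb R^s$, generate a sample by drawing $\zeta\sim\mathcal N(10\varepsilon z/\sqrt s,I)$ and recording the signs of $\langle y,\zeta\rangle$ for all $y$. Let $E_y$ accept when the $y$-th sign is positive. Its acceptance probability is $\Phi(10\varepsilon\langle y,z\rangle/s)$, where $\Phi$ is the standard normal distribution function.

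Draw $z\sim\mathcal N(0,I)$. With probability at least $0.99$ we have $\|z\|_1\ge0.7s$, and then the promise holds. A valid $y$ must satisfy $\langle y,z\rangle\ge s/4$. For fixed $y$ this has probability at most $e^{-s/32}$.

Consider a $\rho$-replicable algorithm with $N$ samples and error $1/3$. We allow it private randomness, which covers quantum algorithms on these diagonal inputs. Let $\xi$ be the mean of the $N$ underlying Gaussian vectors, scaled so that it is marginally standard Gaussian. This statistic is sufficient for $z$. So the probability $f_{r,y}(\xi)$ of output $y$, given $\xi$ and the seed, does not depend on $z$. The statistics $\xi,\xi'$ of two runs have correlation
$$\tau=\frac v{1+v},\qquad v=\frac{100N\varepsilon^2}{s}.$$

For a fixed seed, call $y$ *heavy* if $\mathbb Ef_{r,y}>e^{-s/64}$, and *light* otherwise. There are at most $e^{s/64}$ heavy answers, so the probability that any of them is valid is at most $e^{-s/64}$. The output is valid with probability at least $0.66$. For large $s$, it follows that
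$$\mathbb E_r\sum_{y\text{ light}}\mathbb Ef_{r,y}\ge\tfrac12.\tag{6}$$

For a light $y$ of positive mass, write $\mathbb Ef_{r,y}=\Pr[g\ge u]$. For large $s$ we have $u\ge\sqrt s/8\ge1$. Fact 3 gives
$$\mathbb E\big[f_{r,y}(\xi)(1-f_{r,y}(\xi'))\big]\ge\Pr[g\ge u,\ g'<u].$$
Write $g'=\tau g+\sqrt{1-\tau^2}\,g''$ with $g''$ an independent standard Gaussian, and let $h=\min(\sqrt{1-\tau^2},1/u)$. The event on the right occurs whenever $g\in[u,u+h]$ and $g''<-1$. On this interval the Gaussian density is at least $e^{-3/2}\Phi'(u)$, and $\Phi'(u)\ge u\Pr[g\ge u]$. The right side is therefore $\Omega(uh)\cdot\mathbb Ef_{r,y}$.

Sum over the light answers, and use (6) and $1-\tau^2\ge1/(1+v)$. This gives
$$\rho=\Omega\Big(\min\big(1,\sqrt{s/(1+v)}\big)\Big).$$
For small $\rho$ we conclude that $v=\Omega(s/\rho^2)$, which is the claimed bound on $N$. □

## D Verifiers for Table 1

**Agnostic learning.** The goal is a hypothesis in $\mathcal Y$ with excess classification error at most $\varepsilon$. Accept $y$ if its empirical error is within $\varepsilon/2$ of the smallest one. This is complete and sound whenever all empirical errors are accurate to $\varepsilon/4$.

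**Uniform marginal.** Samples lie in $[n]^{\mathcal Y}$, and some coordinate is promised to be uniform. The goal is a coordinate whose marginal is within total variation distance $\varepsilon$ of uniform. Verify $y$ with the uniformity tester of [11], which has error $e^{-k}$ using $O((\sqrt{nk}+k)/\varepsilon^2)$ samples.

**Threshold search.** This is the task of Section C, with arbitrary quantum tests $E_y$.

**Hypothesis selection.** We are given states $(\sigma_y)_{y\in\mathcal Y}$ and a number $\eta$, and some $\sigma_{y^*}$ is promised to be within trace distance $\eta$ of $\sigma$. The goal is a hypothesis within $3\eta+\varepsilon$. Let $\Delta_y$ be the maximum of $|\operatorname{tr}(A(\sigma-\sigma_y))|$ over the optimal distinguishing tests $A$, one for each pair of hypotheses. Then $\Delta_{y^*}\le\eta$. If $\Delta_y\le\eta+\varepsilon$, then $d_{\rm tr}(\sigma_y,\sigma_{y^*})\le2\eta+\varepsilon$, so $y$ is valid.

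The Threshold Decision algorithm of [3, Appendix A] takes $n$ tests with thresholds. Using $O((k+\log n)/\varepsilon^2)$ copies, it decides with error $e^{-k}$ whether all acceptance probabilities are at most their thresholds or one exceeds its threshold by more than $\varepsilon$. Applied to the tests $A$ and $I-A$, it separates $\Delta_y\le\eta$ from $\Delta_y>\eta+\varepsilon$, and so verifies $y$.
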